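# Least squares with separable convex regularization: matching the best diagonal-plus-low-rank majorizer in matrix–vector complexity, up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many multiplications by $A$ and $A^T$ are needed to minimize $\|Az-b\|^2+\rho(z)$, where $\rho$ is known, convex and separable. We construct a randomized algorithm that uses $k$ multiplications, up to a polylogarithmic factor, and with high probability reaches the error $z_*^T\Lambda z_*/k^2$, down to a prescribed tolerance. Here $z_*$ is a minimizer and $\Lambda$ is the best non-negative diagonal matrix that majorizes $A^TA$ after a correction of rank $k$. Neither $\Lambda$ nor the correction is given. The algorithm needs only upper bounds on $\|A\|$ and $\|z_*\|_\infty$, which affect its cost logarithmically. For every dictionary with normalized atoms, this yields the error $\sigma_k(z_*)^2/k^3$, where $\sigma_k$ is the $l_1$ error of best $k$-term approximation. Both rates are optimal in the worst case, up to the logarithmic factor in the number of multiplications. Only multiplications are counted, and the other computations may be exponential in $k$.

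*Keywords:* Least squares; Regularization; Diagonal preconditioning; Subspace methods; Sparsity; Matrix–vector complexity

## 1. Introduction

We consider the regularized least squares (RLS) problem of minimizing

$$f(z)=\|Az-b\|^2+\sum_{j=1}^K\rho_j(z_j),\tag{1.1}$$

where $A$ is an $N\times K$ matrix and each $\rho_j$ is closed, proper and convex. This form covers basis pursuit denoising, sparse deblurring and bound-constrained least squares. In such applications $A$ is usually a fast transform whose columns, the atoms, are not stored. Work is then measured in *products*, that is, multiplications of a vector by $A$ or $A^T$.

Elad, Matalon and Zibulevsky [11] examined two ways of saving products. The first replaces $A^TA$ by a diagonal matrix $\Lambda$. Parallel coordinate descent (PCD) takes its diagonal, while separable surrogate functionals (SSF) take a majorizer $\Lambda\succeq A^TA$. The second, sequential subspace optimization, reuses earlier products in order to imitate conjugate gradients (CG). Their analysis leaves open which diagonal to choose, and establishes the CG rate only for quadratic objectives.

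The quadratic case suggests what an ideal combination would deliver. For $\rho=0$, CG preconditioned by $\Lambda$ can discard $k$ outlying eigenvalues [1]. After $O(k)$ products its error is at most

$$\lambda_{k+1}(A\Lambda^{-1}A^T)\,\frac{z_*^T\Lambda z_*}{k^2},\tag{1.2}$$

with eigenvalues in decreasing order. We show that, at a polylogarithmic overhead in products, (1.2) is attainable *for every separable convex $\rho$ and for all diagonal $\Lambda$ at once*. The difficulty is that the best $\Lambda$ depends on the unknown solution, and the subspace to be discarded depends on $\Lambda$.

Several earlier works treat parts of this question. Accelerated shrinkage [3] gives (1.2) with $\lambda_1$ in place of $\lambda_{k+1}$, for one given $\Lambda$. Eigenvalue decay in a fixed Euclidean metric is exploited in [19], and shrinkage in a given diagonal-plus-low-rank metric is studied in [4]. For positive definite linear systems, [15] finds a nearly optimal diagonal preconditioner with $\tilde O(\kappa_*^{3/2})$ products, where $\kappa_*$ is the best condition number after scaling. It notes that Jacobi scaling solves the system with $\tilde O(\kappa_*)$ products, and asks about $\sqrt{\kappa_*}$. The method of [17] competes with the best diagonal, without acceleration and at a loss of order $\sqrt K$. Learned low-rank models solve $l_1$–$l_2$ matrix games with $\tilde O(\varepsilon^{-2/3})$ products [16]; this gives a $k^{-3}$ rate for consistent least squares on the $l_1$ ball. Sketching exploits sparsity of the solution under restricted eigenvalue conditions [21]. None of these gives (1.2) with an unknown $\Lambda$.

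Section 2 states the rate, its consequences and a lower bound. Section 3 describes the algorithm, and the appendices contain the proofs.

## 2. Diagonal-plus-low-rank rates

### 2.1. Formulation

The algorithm knows $b$ and $\rho$, and accesses $A$ only through products. All other computations are exact and free. We assume that $f$ has a minimizer $z_*$, write $f_*=f(z_*)$, and suppose that bounds $L\ge\|A\|$ and $B\ge\|z_*\|_\infty$ are given.

For integers $r\ge0$ and $k\ge1$, define

$$\Gamma_{r,k}(z)=\inf\Big\{z^T\Lambda z:\ \Lambda\succ0\text{ diagonal},\ \sum_{i=r+1}^{r+k}\lambda_i(A\Lambda^{-1}A^T)\le k\Big\}.\tag{2.1}$$

Eigenvalues beyond the dimension count as zero. Thus $r$ eigenvalues are unrestricted, and the next $k$ must average at most one.

### 2.2. Convergence rate

**Theorem 2.1.** *In the setting of Section 2.1, let $k\ge1$, $0\le r\le k$ and $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm that uses*

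$$O\Big(k\log^{16}\frac{2K}{\varepsilon\delta}\Big)$$

*products and, with probability at least $1-\delta$, returns $\hat z$ such that*

$$f(\hat z)-f_*\le\max\Big\{\frac{\Gamma_{r,k}(z_*)}{k^2},\ \varepsilon L^2B^2\Big\}.\tag{2.2}$$

**Proof.** The argument runs as follows. For every set of at most $2r$ atoms, the algorithm keeps a branch that presumes these atoms explain the low-rank part. All branches share the same products. Each iteration either yields a useful step or penalizes a fixed share of the branches. Penalties raise a potential, which for one branch is bounded in terms of $\Gamma_{r,k}(z_*)$. Hence enough useful steps occur. The full proof is in Appendix A. □

The algorithm has at most $(K+1)^{2r}$ branches. For $r=0$ it has one, and all its auxiliary optimization problems are convex. The choice $r=k$ gives the strongest bounds.

**Corollary 2.2.** *For $r=k$, the first term in (2.2) is at most each of the following:*

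1. *$z_*^T\Lambda z_*/k^2$, for every diagonal $\Lambda\succeq0$ such that $A^TA\preceq\Lambda+R$ with $\operatorname{rank}R\le k$. In particular, it is at most (1.2) for every diagonal $\Lambda\succ0$.*
2. *$\lambda_{k+1}(A_S^TA_S)\|z_*\|^2/k^2$, where $S$ is the support of $z_*$.*
3. *$\sigma_k(z_*)^2/k^3$, if all atoms have norm at most one. Here $\sigma_k(z)$ is the $l_1$ norm of $z$ after deleting its $k$ entries of largest magnitude.*

**Proof.** Fix $t>0$ and let it tend to zero at the end.

For (1), the Courant–Fischer theorem shows that $\Lambda+tI$ is feasible in (2.1). Rescaling $\Lambda$ gives (1.2).

For (2), take $\Lambda_{jj}=\lambda_{k+1}(A_S^TA_S)+t$ on $S$, and sufficiently large entries elsewhere.

For (3), take $\Lambda_{jj}=t$ on the $k$ deleted entries. On the other nonzero entries take $\Lambda_{jj}=(1+t)\sigma_k(z_*)/(k|z_{*j}|)$, and elsewhere take sufficiently large values. Then $A\Lambda^{-1}A^T$ is a sum of two positive semidefinite matrices, one of rank at most $k$ and one of trace at most $k$. Weyl's inequality makes $\Lambda$ feasible, and $z_*^T\Lambda z_*\to\sigma_k(z_*)^2/k$. □

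### 2.3. Lower bound

Lower bounds of order $k^{-2}$ are classical for deterministic methods [20], and randomized methods are treated in [5,7]. We need a version in dimension $O(k)$ that allows products with both $A$ and $A^T$.

**Theorem 2.3.** *There are absolute constants $c>0$ and $C\in\mathbb N$ with the following property. For every randomized algorithm using at most $k$ products, there is an instance with $\rho=0$, $K\le Ck$, $\|A\|\le1$ and $\|z_*\|\le1$ on which its error is at least $c/k^2$ with probability at least $c$.*

**Proof.** We adapt the hidden Gaussian block argument of [5]. See Appendix B. □

Fix any sequence $\alpha_1\ge\alpha_2\ge\dots>0$. Consider all RLS problems for which some diagonal $\Lambda\succ0$ satisfies $z_*^T\Lambda z_*\le1$ and $\lambda_i(A\Lambda^{-1}A^T)\le\alpha_i$ for all $i$. Down to its tolerance, Theorem 2.1 gives the error $\alpha_{k+1}/k^2$ with $\tilde O(k)$ products. By rescaling Theorem 2.3, $k$ products cannot guarantee less than $c\,\alpha_{Ck}/k^2$ with high probability, even when $\rho=0$ and $\Lambda=I$ is known. In this sense the regularizer and the unknown scaling together cost only logarithms.

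### 2.4. Relation to PCD, SSF and CG

With $r=0$, Theorem 2.1 competes with every diagonal majorizer, including that of SSF and the suitably scaled diagonal of PCD. Part (2) of the corollary is the CG bound for the sub-dictionary that the solution uses, although its support is never supplied. The redundancy of the dictionary enters only through logarithms.

Part (3) ties optimization speed to compressibility, without incoherence or conditioning assumptions. For normalized atoms and $\|z_*\|_p\le1$, $0<p\le1$, we have $\sigma_k(z_*)\le k^{1-1/p}$, and hence the rate

$$k^{-1-2/p}.$$

This exponent is optimal, since the instance of Theorem 2.3 has $\|z_*\|_p\le(Ck)^{1/p-1/2}$. The case $p=1$ shows that part (3) is also sharp.

Linear rates follow by restarting. Suppose $A^TA\preceq\Lambda+R$ with $\Lambda\succeq0$ diagonal and $\operatorname{rank}R\le r$. Suppose also that $(z-z_*)^T\Lambda(z-z_*)\le\kappa(f(z)-f_*)$ for all $z$, with $r$ and $\kappa\ge1$ known. Add the constraint $\|z\|_\infty\le B$ to $\rho$, move the origin to the current point, and take $k=r+\lceil\sqrt{2\kappa}\rceil$. Above the tolerance, each run then halves the error with $\tilde O(r+\sqrt\kappa)$ products.

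## 3. The algorithm

### 3.1. Phases

Rescale so that $L=B=1$. We may assume $k\le K$, since $K$ products reveal $A$. Let $\ell$ be the smallest odd integer above $C_0\ln(2K/(\varepsilon\delta))$, and set

$$\omega=e^{-\ell},\qquad m=48\ell^2,\qquad \eta=(100\ell)^{-2},\qquad T=k\ell^{12}.$$

The absolute constant $C_0$ is large enough that each fixed polynomial in $K,1/\varepsilon,1/\delta,\ell$ occurring below is at most $e^\ell$. Constants in $O(\cdot)$ in the analysis do not depend on $C_0$.

Start from a minimizer of the separable function $f(w)-\|Aw\|^2$ on $[-1,1]^K$. Its error is at most $K$. Then run one *phase* for each $\Delta=K(3/4)^i\ge\varepsilon$, $i=0,1,\dots$.

A phase receives a point $z_0$ and sets

$$x(w)=A(w-z_0),\qquad \tau=f(z_0)-\frac\Delta2,\qquad a^2=\frac{\eta}{50k\Delta},\qquad J=\Big\lceil\frac{160000\,m^3}{a^2\Delta}\Big\rceil=O(k\ell^8).$$

Its iterate $z$ starts at $z_0$. The phase stops after $T$ iterations or $2J$ updates of $z$, whichever comes first, and returns the better of $z$ and $z_0$.

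Two products determine the separable convex function

$$f(w)-\tau-\|x(w)\|^2=h_0+\sum_jh_j(w_j),\qquad \min_{[-1,1]}h_j=0.$$

Since $f(z_0)-f_*\le K$ and $\|x(w)\|^2\le4K$ on the box, we have $|h_0|\le5K$. Define the compact convex set

$$\mathcal Q=\{(w,t):\ |w_j|\le1,\ h_j(w_j)\le t_j\le5K\ \text{for all }j\}.$$

The phase keeps a list $g=(g_1,\dots,g_n)$ of known affine functions on $\mathcal Q$, of two kinds.

- It stores orthonormal directions $e\in\mathbb R^N$, initially none, together with $A^Te$. Each contributes a *signal constraint* $a\,e^Tx(w)$.
- Each iterate $z$, starting with $z_0$, contributes a *cut*

$$\frac{16}\Delta\Big(h_0+\sum_jt_j+2x(z)^Tx(w)-\|x(z)\|^2\Big).$$

At $t_j=h_j(w_j)$, the expression in parentheses is the convex function

$$f(w)-\tau-\|A(w-z)\|^2.\tag{3.1}$$

There are at most $2J+1$ cuts, each of size $O(K^2/\varepsilon)$, and the signal part of $g$ has norm at most $2a\sqrt K$. Hence $\|g\|\le e^\ell$ on $\mathcal Q$.

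### 3.2. Element-wise optimization

Put $s(w)=|w|+\omega$ and $\varphi(w)=s(w)\ln(s(w)/\omega)-s(w)+3\omega$. On $[-1,1]$,

$$\varphi''=1/s,\qquad s\le\varphi\le2\ell s.\tag{3.2}$$

Entropic penalties with growing coordinate weights come from adaptive online learning [9,14].

There is a *branch* for each $I\subseteq\{1,\dots,K\}$ with $|I|\le2r$. It holds weights $c_j$, initially $\omega$; a center $\bar y\in\mathbb R^n$, initially zero; and a vote $p_I$. The votes are initially equal and always sum to one. When $g$ grows, the new entries of $\bar y$ are zero. The branch defines

$$\psi(y)=\min_{(w,t)\in\mathcal Q}\Big\{y^Tg(w,t)+\sum_jc_j\varphi(w_j)\Big\}.$$

This problem splits over coordinates. Its minimizer $(w(y),t(y))$ is unique for almost every $y$. The function $\psi$ is concave and $e^\ell$-Lipschitz, with gradient $g(w(y),t(y))$ almost everywhere.

The minimizer can be very sensitive to $y$, so we average it over a Gaussian. Let

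$$F(\mu,\Sigma)=\mathbb E_{y\sim\mathcal N(\mu,\Sigma)}\Big[\psi(y)-\tfrac12\|y-\bar y\|^2\Big]+\tfrac12\ln\det\Sigma+\tfrac n2.\tag{3.3}$$

This is the objective of Gaussian variational inference [6]. It is strictly concave in $(\mu,\Sigma^{1/2})$, with compact superlevel sets. We always maximize over *admissible* $\mu$, meaning those whose cut entries are non-negative. The *potential* of the branch is $\Phi=\max F$.

At the start of an iteration, let $D$ have the stored rows $e^TA$. Write $D_j$ for its $j$th column and $D_I$ for its columns in $I$, and put $G=\omega\,\mathrm{Id}+D_I^TD_I$. For a new direction $e$ with $d=A^Te$, define

$$q=D_IG^{-1}d_I,\qquad \tilde d=d-D^Tq.\tag{3.4}$$

Thus $\tilde d$ is the residual of a ridge regression on the atoms in $I$. We can write $\tilde d_j=e^TAv_{I,j}$, where $v_{I,j}$ is the $j$th unit vector minus $G^{-1}D_I^TD_j$ placed on $I$. It is known, and $\|v_{I,j}\|^2\le4/\omega$. The *leverage* of $e$ is $d_I^TG^{-1}d_I$, which is at least $\|q\|^2$.

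### 3.3. Enlarging the subspace

A *probing run* takes vectors $v_i$, masses $\pi_i\ge0$ and a threshold $\theta$. With $\Pi$ the current projector onto the complement of the stored directions, let

$$M=\sum_i\pi_i\,\Pi Av_iv_i^TA^T\Pi.$$

The following is repeated $m$ times, stopping early if $M=0$. Draw a standard Gaussian $\xi$, normalize $M^{(\ell-1)/2}\xi$ to a unit vector $e$, and store $e$. Then lower the masses, by a rule specified below, so that

$$\sum_i\pi_i(e^TAv_i)^2\le\theta.\tag{3.5}$$

A run costs at most $m\ell$ products, however many vectors are involved. Similar filters are used in robust statistics [8].

### 3.4. One iteration

All branches start *active*. A branch that is *penalized* or *suspended* is inactive for the rest of the iteration, and its masses become zero. The list $g$ and the matrices $D,G$ stay fixed until Step 4.

Each branch records its potential $\Phi_0$ and its maximizer $(\mu,\Sigma)$. With this Gaussian frozen, but using its current weights, it defines

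$$P_j=\frac{\mathbb E_{\mathcal N(\mu,\Sigma)}\,s(w_j(y))}{c_j},\qquad \mathcal C_I(e)=a^2\sum_jP_j\tilde d_j^{\,2}.$$

1. **First run.** Probe with vectors $v_{I,j}$, masses $a^2p_IP_j$ and $\theta=1$. After each new direction, every active branch adds $16a^2\tilde d_j^{\,2}$ to each $c_j^2$. If its potential now exceeds $\Phi_0+\eta$, it is penalized, and $(\mu',\Sigma')$ denotes its new maximizer.

2. **Proposals.** Each active branch sets $\Sigma'=\Sigma$ and finds the maximizer $\mu'$ of $F(\cdot,\Sigma)$. If $\|\mu'-\bar y\|>1$, it is penalized. Otherwise it proposes $w_I=\mathbb E_{\mathcal N(\mu',\Sigma)}w(y)$.

3. **Second run.** To *test* a direction $e$, suspend the active branches with $\mathcal C_I(e)>16m$, and then penalize those still active with $a|e^Tx(w_I)|>35m$. Test the directions from Step 1. Then probe with vectors $w_I-z_0$, masses $a^2p_I$ and $\theta=(35m)^2$, testing each new direction.

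4. **Update.** Append the new signal constraints to $g$. For each branch, let $\mathrm{lev}$ be the total leverage of this iteration's directions. If $\mathrm{lev}\le1$, add $16a^2\sum_e\tilde d_j^{\,2}$ to $c_j^2$, summing over all these directions, and move the center to $(\mu',0)$. Otherwise restore the weights held at the start of the iteration, and keep the center.

5. **Step.** If the active branches hold at least half the vote, let $w$ be the vote-weighted average of their proposals. Take the Frank–Wolfe step [12] $z\leftarrow z+(w-z)/J$, and append its cut. In either case, halve the votes of the penalized branches and renormalize, as in the weighted majority method [18].

## 4. Conclusion

In terms of products, and up to logarithms, least squares with a separable convex regularizer admits the bound (1.2) of optimally scaled CG. The result concerns information rather than running time: our constants are large, and we have not implemented the algorithm. It remains to determine how much of the rate for growing $r$ is attainable in polynomial time, and what happens for non-separable regularizers.

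## Appendix A. Proof of Theorem 2.1

We prove five lemmas and then count the iterations.

**Lemma 1.** *If initially $\sum_i\pi_i\|v_i\|^2\le\theta e^{3\ell}$, a probing run ends with $\|M\|\le4\theta$, except with probability at most $e^{-\ell^2}$.*

**Proof.** Consider a probe at which $\|M\|>4\theta$. Put

$$u=M^{(\ell-1)/2}\xi,\qquad X_i=\sqrt{\pi_i}\,u^TAv_i,\qquad W_i=\mathbb EX_i^2,\qquad W=\sum_iW_i=\operatorname{tr}M^\ell.$$

By Hölder's inequality and $\operatorname{rank}M\le K$,

$$\theta\,\mathbb E\|u\|^2=\theta\operatorname{tr}M^{\ell-1}\le\theta K^{1/\ell}W/\|M\|\le W/2.$$

Let $t_i\in[0,1]$ be the fraction of mass removed. By (3.5), $\sum_it_iX_i^2\ge\sum_iX_i^2-\theta\|u\|^2$, so $\mathbb E\sum_it_iX_i^2\ge W/2$. For $W_i>0$ we have $t_iX_i^2\le3t_iW_i+X_i^4/(12W_i)$, and $\mathbb EX_i^4=3W_i^2$. Therefore $\mathbb E\sum_it_iW_i\ge W/12$.

Let $H$ be the Gram matrix of the vectors $\sqrt{\pi_i}\,\Pi Av_i$, so that $(H^\ell)_{ii}=W_i$, and let $U=\operatorname{diag}(\sqrt{1-t_i})$. For a unit vector $v$, Jensen's inequality and $\|Uv\|\le1$ give $(v^TUHUv)^\ell\le v^TUH^\ell Uv$. Summing over an eigenbasis of $UHU$ yields

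$$\operatorname{tr}(UHU)^\ell\le\sum_i(1-t_i)W_i.$$

Projecting out $e$ only lowers this trace further.

Since $\|M\|$ never increases, the expectation of $\mathbf 1_{\{\|M\|>4\theta\}}\operatorname{tr}M^\ell$ contracts by $11/12$ at every probe. The failure probability is thus at most $e^{-m/12+3\ell^2}=e^{-\ell^2}$. □

**Lemma 2.** *Let $\gamma$ be closed, proper and convex on $[-1,1]$, and let*

$$V(c,X)=\min_u\{\gamma(u)+c\varphi(u)+Xu\}.$$

*For $0<c\le c'$, let $w$ and $w'$ attain $V(c,0)$ and $V(c',0)$. Then $s(w')\le s(w)$ and*

$$V(c',0)\ge V(c,0)+(c'-c)s(w')+\frac{c(w'-w)^2}{2s(w)}.\tag{A.1}$$

*If $X\sim\mathcal N(x_0,\sigma^2)$, $|x_0|\le\sigma$ and $c'^2=c^2+16\sigma^2$, then*

$$\mathbb EV(c',X)\ge V(c,0)+x_0w-\frac{x_0^2s(w)}{2c}.\tag{A.2}$$

**Proof.** Comparing the two minimization problems gives $\varphi(w')\le\varphi(w)$, hence $s(w')\le s(w)$. Between $w$ and $w'$ we have $\varphi''\ge1/s(w)$. Together with $\varphi\ge s$, this proves (A.1).

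Write $s'=s(w')$. Since $\varphi''(w'+u)\ge1/(s'+|u|)$,

$$\begin{aligned}V(c',X)-V(c',0)-Xw'&\ge\min_{u\ge0}\Big\{c'\!\int_0^u\ln(1+v/s')\,dv-|X|u\Big\}\\&=-c's'\big(e^{|X|/c'}-1-|X|/c'\big)\ \ge\ -\frac{s'X^2}{2c'}e^{|X|/c'}.\end{aligned}$$

We have $\mathbb EX^4\le10\sigma^4$ and, as $c'\ge4\sigma$, $\mathbb Ee^{2|X|/c'}\le2e^{5/8}<4$. By Cauchy–Schwarz the expected loss is at most $4\sigma^2s'/c'$. It is covered by the term $(c'-c)s'\ge8\sigma^2s'/c'$ in (A.1). Finally,

$$x_0(w'-w)+\frac{c(w'-w)^2}{2s(w)}\ge-\frac{x_0^2s(w)}{2c}.\qquad\square$$

After minimizing over $t_j$, Lemma 2 applies to each coordinate of $\psi(y)$. We now check that both probing runs are valid.

In Step 1 each $P_j$ decreases. If a branch stays active after a probe, then $\mathbb E_{\mathcal N(\mu,\Sigma)}\psi$ has risen by at most $\eta$. By (A.1) it has risen by at least $8\,\mathcal C_I(e)$, evaluated with the new weights. Hence $\mathcal C_I(e)\le1$, which gives (3.5). In Step 3, (3.5) follows from the test.

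In both runs the initial sum in Lemma 1 is at most $8a^2K/\omega^2\le e^{3\ell}$. There are at most $\ell$ phases, so all runs succeed with probability at least $1-2T\ell e^{-\ell^2}\ge1-\delta$. We assume this from now on.

We also record the optimality conditions of Step 2. The vector $\mathbb Eg(w(y),t(y))-(\mu'-\bar y)$ vanishes in its signal entries and is non-positive in its cut entries. Since $g$ is affine and $\mathcal Q$ is convex, every proposal satisfies

$$a\|D(w_I-z_0)\|\le1,\qquad f(w_I)-\tau-\|A(w_I-z)\|^2\le\Delta/16.\tag{A.3}$$

**Lemma 3.** *Every branch that makes a proposal satisfies $\mathbb E_{\mathcal N(\mu',\Sigma)}s(w_j(y))\le4c_jP_j$ for all $j$.*

**Proof.** The idea is that a large shift of the mean would leave room for a Gaussian of larger volume.

Put $v=\mu'-\mu$, $\beta^2=v^T\Sigma^{-1}v$ and $\chi(t)=F(\mu+tv,\Sigma)$. We have $\Phi_0\le\chi(0)\le\chi(1)\le\Phi_0+\eta$. Concavity gives $\chi\ge\Phi_0$ on $[0,1]$, and strong concavity gives $\|v\|^2\le2\eta\le1$.

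Let $t=\frac12+\zeta/(8\sqrt\ell)$, with $\zeta$ standard normal. If $|\zeta|\le4\sqrt\ell$, then $t\in[0,1]$. Otherwise $|t-1|\le|\zeta|$, and the Lipschitz bound on $\psi$ together with $\|\mu'-\bar y\|\le1$ gives $\chi(t)\ge\Phi_0-3e^\ell\zeta^2$. Since $\mathbb E[\zeta^2\mathbf 1_{\{|\zeta|>4\sqrt\ell\}}]\le3e^{-4\ell}$, we get $\mathbb E\chi(t)\ge\Phi_0-\eta$. Consequently,

$$\Phi_0+\eta\ge F\Big(\mu+\frac v2,\ \Sigma+\frac{vv^T}{64\ell}\Big)=\mathbb E\chi(t)+\frac12\ln\Big(1+\frac{\beta^2}{64\ell}\Big),$$

and so $\beta^2\le64\ell(e^{4\eta}-1)\le1/(25\ell)$.

Under $\mathcal N(\mu',\Sigma)$, its density relative to $\mathcal N(\mu,\Sigma)$ is distributed as $\exp(\beta\zeta+\beta^2/2)$. This is at most $2$ when $\zeta\le2\sqrt\ell$, which fails with probability at most $\omega^2$. As $\omega\le s\le2$, the new expectation of $s$ is at most $2c_jP_j+2\omega^2\le4c_jP_j$. □

**Lemma 4.** *Appending one function to $g$, with the weights unchanged, lowers $\Phi$ by at most $2\ell$. If $\mathrm{lev}\le1$, then after Step 4*

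$$\Phi\ge\Phi_0-\tfrac12\mathrm{lev}+\tfrac14\|\mu'-\bar y\|^2+\eta\,\mathbf 1_{\{\text{penalized}\}},\tag{A.4}$$

*where $\bar y$ is the old center.*

**Proof.** For the first claim, give the new multiplier an independent $\mathcal N(0,\omega^2)$ law. This costs at most $1$ in $\mathbb E\psi$, and at most $\ell$ in the other terms of (3.3).

For the second, let $e_i$ be the new directions, with $q_i,\tilde d_i$ as in (3.4). Extend $q_i$ by zeros on the cut entries. Choose an index $i_0$ and a value $u\in\{0,\pm1\}$, with $u=0$ if there are no new directions. Let the $\zeta_i$ be independent normal variables of variance one, with mean $u$ for $i=i_0$ and mean zero otherwise. As a trial Gaussian take

$$\Big(y-\sum_i\zeta_iq_i,\ \zeta\Big),\qquad y\sim\mathcal N(\mu',\Sigma').$$

Its mean is admissible and its covariance has determinant $\det\Sigma'$. Its inner product with the extended list is

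$$y^Tg+a\sum_i\zeta_i\tilde d_i^{\,T}(w-z_0).$$

For fixed $y$, apply (A.2) to each coordinate with $X=a\sum_i\zeta_i\tilde d_{ij}$. The weight update in Step 4 is exactly the one that (A.2) requires. Moving the center gains $\frac12\|\mu'-\bar y\|^2$. The remaining terms of (3.3) lose

$$\tfrac12\sum_i\|q_i\|^2+\tfrac12u^2(1+\|q_{i_0}\|^2)\le\tfrac12\mathrm{lev}+u^2.$$

Write $\tilde d=\tilde d_{i_0}$. With the right side evaluated before Step 4 and expectations under $\mathcal N(\mu',\Sigma')$, we obtain

$$\begin{aligned}\Phi\ge{}&F(\mu',\Sigma')+\tfrac12\|\mu'-\bar y\|^2-\tfrac12\mathrm{lev}\\&+ua\,\tilde d^{\,T}(\mathbb Ew(y)-z_0)-u^2\Big(1+\frac{a^2}2\sum_j\tilde d_j^{\,2}\,\frac{\mathbb Es(w_j(y))}{c_j}\Big).\end{aligned}\tag{A.5}$$

We always have $F(\mu',\Sigma')\ge\Phi_0$, with an extra $\eta$ after a penalty in Step 1. After a penalty in Step 2, $\frac14\|\mu'-\bar y\|^2\ge\eta$. So $u=0$ proves (A.4) unless the branch was penalized in Step 3.

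In that case let $e_{i_0}$ be the direction responsible. By (A.3) and $\|q_{i_0}\|\le1$, we have $a|\tilde d^{\,T}(w_I-z_0)|\ge35m-1$. The branch was not suspended, so Lemma 3 bounds the last parenthesis in (A.5) by $1+32m$. With the right sign $u=\pm1$, the second line of (A.5) is at least $3m-2\ge\eta$. □

**Lemma 5.** *In each phase, every branch satisfies $\sum_{\mathrm{iterations}}\min(\mathrm{lev},1)\le4r\ell$. If $\Gamma_{r,k}(z_*)\le k^2\Delta$, then some branch ends the phase with*

$$\sum_jc_j\varphi(z_{*j})=O(\ell\sqrt{kT}).\tag{A.6}$$

**Proof.** We first use the standard accounting of online ridge regression [2]. An iteration multiplies $\det G$ by at least $1+\mathrm{lev}\ge2^{\min(\mathrm{lev},1)}$. The eigenvalues of $G$ stay in $[\omega,1+\omega]$, because the stored directions are orthonormal. This proves the first claim.

Define

$$\mathrm{res}_j=\min_\beta\{\|D_j-D_I\beta\|^2+\omega\|\beta\|^2\}\le1.$$

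An iteration increases it by

$$\min_\beta\Big\{\beta^TG\beta+\sum_e(\tilde d_j-d_I^T\beta)^2\Big\}.$$

If $\mathrm{lev}\le1$, then $\sum_e(d_I^T\beta)^2\le\beta^TG\beta$, so the increase is at least $\frac12\sum_e\tilde d_j^{\,2}$. Only such iterations change the weights, and each direction is charged at most twice. Hence

$$c_j\le\omega+8a\sqrt{\mathrm{res}_j}.\tag{A.7}$$

Choose $\Lambda$ feasible in (2.1) with $z_*^T\Lambda z_*\le2k^2\Delta$, and raise its entries to at least $\varepsilon/K$. It remains feasible, and now $z_*^T\Lambda z_*\le3k^2\Delta$ and $\omega\operatorname{tr}\Lambda^{-1}\le1$.

Let $D$ be the final matrix, which has at most $2mT$ rows. By interlacing, the best rank-$r$ approximation of $D\Lambda^{-1/2}$ has squared Frobenius error at most

$$\sum_{i=r+1}^{2mT}\lambda_i(A\Lambda^{-1}A^T)\le k+2mT.$$

We use the following theorem of Guruswami and Sinop [13]. If $1\le r\le r'\le K$, every matrix with $K$ columns has $r'$ columns such that projection onto their span has squared Frobenius error at most $(r'+1)/(r'+1-r)$ times that of the best rank-$r$ approximation. Apply it with $r'=2r$ to

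$$\begin{pmatrix}D\\ \sqrt\omega\,\mathrm{Id}\end{pmatrix}\Lambda^{-1/2},$$

and call the selected set $I$. If $r=0$ take $I=\emptyset$, and if $2r>K$ take all columns.

For $j\notin I$, the squared distance of column $j$ from the selected span is $(\mathrm{res}_j+\omega)/\Lambda_{jj}$. For $j\in I$, $\mathrm{res}_j\le\omega$. Therefore

$$\sum_j\mathrm{res}_j/\Lambda_{jj}\le3+2(k+2mT)\le6mT.$$

By (3.2), (A.7) and Cauchy–Schwarz,

$$\sum_jc_j\varphi(z_{*j})\le2\ell\big(1+8a\sqrt{3k^2\Delta}\,\sqrt{6mT}\big).$$

Since $a^2k^2\Delta\,m=O(k)$, this is (A.6). The set $I$ may depend on the whole history, because all branches are run simultaneously. □

**The number of steps.** Suppose that

$$f(z_0)-f_*\le\Delta,\qquad \Gamma_{r,k}(z_*)\le k^2\Delta.\tag{A.8}$$

We show that the phase ends with error at most $3\Delta/4$. This is immediate if $f_*>\tau$, so assume $f_*\le\tau$.

The point $z_*$, with $t_j=h_j(z_{*j})$, belongs to $\mathcal Q$, and by (3.1) every cut is non-positive there. Also $\|x(z_*)\|^2\le f(z_0)-f_*\le\Delta$, because $z_*$ is optimal and $f-\|A\cdot\|^2$ is convex.

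Take the branch given by Lemma 5. Let $Y$ be the sum of the squared movements of its center, so that $\|\bar y\|\le\sqrt{TY}$. Inserting $z_*$ in the definition of $\psi$ bounds its final potential:

$$\Phi\le O(\ell\sqrt{kT})+a\sqrt\Delta\,\|\bar y\|+\tfrac12a^2\Delta\le O(k\ell^7)+\tfrac14Y+2a^2\Delta T.\tag{A.9}$$

Let $T_1$ count its penalties in iterations with $\mathrm{lev}\le1$. There are at most $4r\ell$ other iterations, each appending at most $2m$ signal constraints. With an empty list $g$ the potential is non-negative. Lemmas 4 and 5 therefore give

$$\Phi\ge\eta T_1+\tfrac14Y-2r\ell-16rm\ell^2-2\ell(2J+1).\tag{A.10}$$

Since $2a^2\Delta\le\eta/25$, comparing (A.9) and (A.10) yields $T_1\le T/25+O(k\ell^{11})$.

Now consider an iteration in which no step is taken. Directions from Step 1 suspend no branch, since $\mathcal C_I(e)\le1$ for them. Every direction of the second run is orthogonal to those stored earlier. By the success of the first run, it satisfies $\sum_Ip_I\mathcal C_I(e)\le4$, summed over the branches active after Step 1. Each such direction thus suspends at most $1/(4m)$ of the vote, for a total of at most $1/4$.

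More than half the vote is inactive, so at least a quarter is penalized. The total unnormalized vote shrinks by a factor of at most $7/8$. Our chosen branch is halved at most $T_1+4r\ell$ times. Hence the number of iterations without a step is at most

$$8\ln(K+1)^{2r}+6(T_1+4r\ell)\le T/4+O(k\ell^{11}).$$

For $C_0$ large this is less than $T-2J$, so the phase completes $2J$ steps.

**The effect of the steps.** Let $w$ be the average used in a step. We bound $a^2\|x(w)\|^2$ on three orthogonal subspaces.

- On the directions stored before the iteration, the contribution is at most $1$, by (A.3).
- On each of the at most $2m$ new directions it is at most $(35m)^2$, by the tests.
- On the complement it is at most $8(35m)^2$, by the success of the second run and Jensen's inequality, since the active vote is at least $1/2$.

Thus $\|x(w)\|^2\le2500m^3/a^2\le J\Delta/64$. The iterate $z$ is a convex combination of $z_0$ and such points, so $\|A(w-z)\|^2\le J\Delta/16$.

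The function (3.1) is convex, equals $f(z)-\tau$ at $z$, and by (A.3) is at most $\Delta/16$ at $w$. The new iterate $z^+$ therefore satisfies

$$f(z^+)-\tau\le\Big(1-\frac1J\Big)(f(z)-\tau)+\frac{\Delta}{16J}+\frac{\|A(w-z)\|^2}{J^2}\le\Big(1-\frac1J\Big)(f(z)-\tau)+\frac\Delta{8J}.$$

After $2J$ steps, $f(z)-\tau\le e^{-2}\Delta/2+\Delta/8\le\Delta/4$. Since $\tau\le f_*+\Delta/2$, the error is at most $3\Delta/4$.

By induction, (A.8) holds in every phase until $\Delta$ falls below $\max\{\varepsilon,\Gamma_{r,k}(z_*)/k^2\}$. Later phases never increase $f$, which proves (2.2). There are at most $\ell$ phases of at most $T$ iterations, each costing $O(m\ell)$ products. The total is $O(k\ell^{16})$. □

## Appendix B. Proof of Theorem 2.3

Let $n$ be a sufficiently large constant multiple of $k$, and let $W=[A,b]$ be an $n\times n$ standard Gaussian matrix. Fix the algorithm's random choices. Its input $b$, its products and the residual of its output $\hat z$ are obtained from at most $k+2$ products with $W$ or $W^T$. After each product $Wv$, we also reveal $W^TWv$.

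Let $\mathcal V$ and $\mathcal Y$ be the spans of the right and left query vectors. Then $W\mathcal V\subseteq\mathcal Y$ and $\dim\mathcal Y\le k+2\le n/2$. By induction on the queries and rotation invariance, conditionally on the transcript the block of $W$ from $\mathcal V^\perp$ to $\mathcal Y^\perp$ is standard Gaussian, and the other blocks are known.

Let $W'$ be the block from $\mathcal V^\perp$ to $(W\mathcal V)^\perp$, which is almost surely square. Since $W^Ty=W'^Ty$ for $y\perp W\mathcal V$, we have $\sigma_{\min}(W)\le\sigma_{\min}(W')$. Restrict $W'$ to a subspace of dimension $n-\dim\mathcal Y$ annihilated by its $\dim\mathcal Y-\dim\mathcal V$ known rows. This gives

$$\sigma_{\min}(W)\le\sigma_{\min}(Z),$$

where $Z$ is conditionally a square standard Gaussian matrix of order at least $n/2$.

By Edelman's theorem [10], for a standard Gaussian matrix of order $n$,

$$\Pr(n\sigma_{\min}^2\le x)\to1-e^{-x/2-\sqrt x}.$$

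Put $x=1/1280$ and $\mathcal E=\{n\sigma_{\min}(W)^2\le x\}$. For large $n$, it follows that $\Pr(\mathcal E)\le2\sqrt x$ and $\Pr(\mathcal E\mid\text{transcript})\ge\sqrt x/2$.

The optimal value $f_*$ has the $\chi_1^2$ law, so $\Pr(f(\hat z)\ge0.4)\ge1/2$. This event is determined by the transcript. Hence it occurs together with $\mathcal E$ with probability at least $\sqrt x/4$.

Let $u$ be the right singular vector for $\sigma_{\min}(W)$. Up to sign it is uniform on the sphere and independent of the singular values, and $\Pr(nu_n^2<1/256)\le1/16$. Therefore, with probability at least $\sqrt x/8$,

$$f(\hat z)\ge0.4\qquad\text{and}\qquad f_*\le\sigma_{\min}(W)^2/u_n^2\le256x=0.2.$$

Finally, $\Pr(\|W\|>3\sqrt n)\le e^{-n/2}$. Also $\|z_*\|^2$ is distributed as a ratio $\chi^2_{n-1}/\chi^2_2$ of independent variables, so $\Pr(\|z_*\|^2>C_1n)\le1/(2C_1)$. For large constants, these two events have total probability below $\sqrt x/16$.

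Rescale the residual by $3\sqrt{C_1}\,n$ and the variable by $\sqrt{C_1n}$. With probability at least $\sqrt x/16$, we then have $\|A\|\le1$, $\|z_*\|\le1$ and an error of at least $0.2/(9C_1n^2)$. Averaging over the algorithm's random choices yields a fixed instance with the stated property. □

## References

[1] O. Axelsson, G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, Numer. Math. 48 (1986) 499–523.

[2] K.S. Azoury, M.K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, Mach. Learn. 43 (2001) 211–246.

[3] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183–202.

[4] S. Becker, J. Fadili, P. Ochs, On quasi-Newton forward–backward splitting: proximal calculus and convergence, arXiv:1801.08691.

[5] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, in: Conference on Learning Theory, 2020.

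[6] E. Challis, D. Barber, Gaussian Kullback–Leibler approximate inference, J. Mach. Learn. Res. 14 (2013) 2239–2286.

[7] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[8] I. Diakonikolas, D.M. Kane, A. Pensia, T. Pittas, Streaming algorithms for high-dimensional robust statistics, in: International Conference on Machine Learning, 2022.

[9] J. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, J. Mach. Learn. Res. 12 (2011) 2121–2159.

[10] A. Edelman, Eigenvalues and condition numbers of random matrices, SIAM J. Matrix Anal. Appl. 9 (1988) 543–560.

[11] M. Elad, B. Matalon, M. Zibulevsky, Coordinate and subspace optimization methods for linear least squares with non-quadratic regularization, Appl. Comput. Harmon. Anal. 23 (2007) 346–367.

[12] M. Frank, P. Wolfe, An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956) 95–110.

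[13] V. Guruswami, A.K. Sinop, Optimal column-based low-rank matrix reconstruction, in: ACM–SIAM Symposium on Discrete Algorithms, 2012.

[14] A. Jacobsen, A. Cutkosky, Parameter-free mirror descent, in: Conference on Learning Theory, 2022.

[15] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian, Structured semidefinite programming for recovering structured preconditioners, arXiv:2310.18265.

[16] I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, preprint, 2026.

[17] F. Kunstner, V.S. Portella, M. Schmidt, N. Harvey, Searching for optimal per-coordinate step-sizes with multidimensional backtracking, arXiv:2306.02527.

[18] N. Littlestone, M.K. Warmuth, The weighted majority algorithm, Inform. and Comput. 108 (1994) 212–261.

[19] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang, Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization, preprint, 2023.

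[20] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[21] M. Pilanci, M.J. Wainwright, Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares, arXiv:1411.0347.
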